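# Cycling of the undamped dual Newton method for convex best interpolation and smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** The convex interpolant with the smallest mean square second derivative is usually computed by the Newton method of Irvine, Marin and Smith. The method is known to converge locally, and globally once a line search is added. We prove that it is not globally convergent without one. For an open set of strictly convex data at nine strongly nonuniform knots, the iteration started from the natural cubic spline is well defined and bounded but does not converge. Periodic orbits of every sufficiently large period occur. Failure is also typical for long rough data. If the knots and the chord slopes come from two independent uniform samples, the probability of convergence from the natural spline tends to zero as the number of knots grows. Cycles are also obtained for convex smoothing with a small smoothing parameter, and for convex best $C^1$ interpolation on an equidistant grid.

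*Mathematics Subject Classification:* 41A29, 65D15, 49J52, 90C25

## 1 Introduction

Let $(x_i,y_i)$, $i=0,\dots,n$, be given with $x_0<\dots<x_n$, and put
$$h_i=x_i-x_{i-1},\qquad \tau_i=(y_i-y_{i-1})/h_i,\qquad d_i=\tau_{i+1}-\tau_i .$$
The data are *strictly convex* if all $d_i>0$. For such data the convex best interpolation problem is
$$\text{minimize }\|s''\|_2\quad\text{subject to}\quad s(x_i)=y_i\ \ (0\le i\le n),\quad s\in W^{2,2}[x_0,x_n]\text{ convex}.\tag{1}$$

Let $B_1,\dots,B_{n-1}$ be the hat functions of the grid. We identify $u\in\mathbb R^{n-1}$ with the function $\sum u_iB_i$ and set $u_0=u_n=0$. The solution of (1) satisfies $s''=u^+$, where $u$ solves the dual equation [10,11]
$$F(u)=d,\qquad F_i(u)=\int u^+B_i .$$
Here $u^\pm=\max(\pm u,0)$. The Newton method of Irvine, Marin and Smith [10] for this equation is
$$M(u^k)\,u^{k+1}=d,\qquad M_{ij}(u)=\int_{\{u>0\}}B_iB_j .\tag{2}$$
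We call $u^0=e=(1,\dots,1)$ the *standard start*. It makes $u^1$ the second derivative of the natural cubic spline.

Quadratic convergence of (2) was conjectured in [10] on numerical grounds. After the work of Andersson and Elfving [1], local superlinear and quadratic convergence were proved by Dontchev, Qi and Qi [5,6]; see also [7]. The global theorems of [5–7,13] concern damped or otherwise modified methods. When (1) is restricted to cubic $C^1$ splines on the grid, there is a piecewise linear dual equation [3]. Qi and Qi [12] proved that its Newton method terminates finitely under a regularity condition and from a good starting point. They also showed that it can break down when that condition fails.

These results leave open whether (2) needs a line search at all. General theory does not decide this. Undamped active set iterations converge for $M$-matrix problems [9] and can cycle for $P$-matrix problems [2], but (2) is very special. It is tridiagonal, its right-hand side is positive, and from the standard start it never meets a singular matrix.

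We show that a safeguard is indeed needed.

- For an open set of strictly convex data with $n=8$, the iteration from the standard start does not converge, and (2) has a periodic orbit. Every sufficiently large period occurs (Theorem 3.6).
- Let the $h_i$ and the $d_i$ form independent i.i.d. sequences whose laws have finite logarithmic moments and full support near zero. Then, almost surely, the iteration from the standard start converges for only finitely many $n$ (Theorem 4.2).

The second result rests on a bound for each component of the iterates that is uniform in $k$ and $n$ (Theorem 2.1). Our grids are strongly nonuniform, and we obtain no useful estimate of how large $n$ must be. There is thus no conflict with the good behaviour reported in experiments.

Section 2 proves the bound, and Section 3 constructs the cycles. Random data are treated in Section 4. Section 5 deals with smoothing and with the $C^1$ problem, and Section 6 concludes.

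## 2 The Newton method and a bound for its iterates

Given $u$, let $\theta_i$ be the fraction of $I_i=[x_{i-1},x_i]$ on which $u>0$. The interval is *off* if $\theta_i=0$, *on* if $\theta_i>0$, and *full* if $\theta_i=1$. For end values $p>0>q$ we have $\theta=p/(p-q)$. Listing the end with the larger value first, an interval of length $h$ contributes to $M(u)$ the block
$$h\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix},\qquad 
\alpha=\theta-\theta^2+\frac{\theta^3}3,\quad \beta=\frac{\theta^2}2-\frac{\theta^3}3,\quad \gamma=\frac{\theta^3}3 .$$
This block is continuous in $(p,q)\ne(0,0)$. The function $\beta(\theta)$ is increasing, and
$$\alpha\gamma-\beta^2=\frac{\theta^4}{12},\qquad \beta^2\le\frac34\alpha\gamma,\qquad \gamma\le\frac\theta3\le\alpha\le\frac13 .\tag{3}$$

We allow $h_1=0$ or $h_n=0$, provided every interior knot keeps an adjacent interval of positive length. An interval of length zero contributes nothing and counts as off.

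By (3),
$$M(u)\succeq(1-\sqrt3/2)\operatorname{diag}M(u).\tag{4}$$
If $M(u)v=d>0$, then $F_i(v)\ge\int_{\{u>0\}}vB_i=d_i$. So $v$ is positive somewhere on the support of each $B_i$, and $M(v)$ is positive definite by (4). Hence (2) is well defined from the standard start.

Put
$$z_j=\max\{d_j,\,1/d_j,\,1/h_j,\,1/h_{j+1}\},\qquad \Gamma_l=\sum_{j=1}^{n-1}(4/5)^{|j-l|}z_j^5,$$
omitting reciprocals of zero lengths. The weights exploit the familiar exponential decay of inverses of band matrices [4]. The difficulty is to obtain a bound that does not deteriorate with $k$.

**Theorem 2.1** *Let $d>0$, $u^0=e$ and $M(u^k)u^{k+1}=d^k$, where $|d_i^k-d_i|\le d_i/100$ for all $i,k$. There is an absolute constant $C$ such that, for all $k$ and $l$,*
$$1/M_{ll}(u^k)\le C\,\Gamma_l^2,\qquad |u_l^{k+1}|\le C\,\Gamma_l^2 .$$

*Proof.* Fix $l$ and let $w_i=(4/5)^{|i-l|}$ and $N(u)=\sum w_id_iu_i^-$. Write $u=u^k$, $v=u^{k+1}$ and $M=M(u)$. Put $c_i=1/5$ if $u_i<0$, and $c_i=1/20$ otherwise.

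An interval that is on has at most one negative end. For such an interval between two interior knots,
$$\frac34\cdot\frac{(w_i+w_{i+1})^2}{4w_iw_{i+1}}=\frac{243}{320}<\frac45\cdot\frac{19}{20}\le(1-c_i)(1-c_{i+1}).$$
Using (3) on each interval and summing, we get
$$\sum c_iw_iM_{ii}v_i^2\le\sum w_iv_i(Mv)_i=\sum w_id_i^kv_i .\tag{5}$$
Thus $\sum w_id_i^kv_i^-\le\sum w_i(d_i^kv_i^+-c_iM_{ii}v_i^2)$. Maximizing each term over $v_i$ gives
$$N(v)\le1.04\sum_i \frac{w_id_i^2}{4c_iM_{ii}} .\tag{6}$$

We estimate $d_i^2/M_{ii}$ in three cases. For $k=0$ only the first occurs. For $k\ge1$ we have $F_i(u)\ge0.99\,d_i$.

*Case 1. An interval adjacent to $x_i$ has $\theta\ge1/4$.* Then $M_{ii}\ge h/192$, so $d_i^2/M_{ii}\le192z_i^3$.

*Case 2. Case 1 fails and $u_i<0$.* Each adjacent interval contributes $h\gamma|u_i|/(2(1-\theta))\le\frac23h\gamma|u_i|$ to $F_i(u)$. Hence $F_i(u)\le\frac23M_{ii}|u_i|$, and $d_i^2/M_{ii}\le0.68\,d_iu_i^-$.

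*Case 3. Case 1 fails and $u_i\ge0$.* Since $F_i(u)>0$, we have $u_i>0$. Every adjacent interval of positive length $h$ then has its other end at an interior knot $x_j$ with $u_j<-u_i$. Fix one such interval. Then $0.99d_i\le F_i(u)\le M_{ii}u_i$ and $M_{ii}\ge h\theta/3\ge hu_i/(6u_j^-)$. Therefore
$$\frac{d_i^2}{M_{ii}}\le\Big(\frac{7d_i^3u_j^-}{h}\Big)^{1/2}\le\frac{d_ju_j^-}{200}+350\,z_i^4z_j .$$

Each $j$ is used at most twice in Case 3, and $w_i\le\frac54w_j$. The total coefficient of $w_jd_ju_j^-$ in (6) is therefore at most
$$1.04\left(\tfrac54\cdot0.68+2\cdot\tfrac54\cdot\tfrac5{200}\right)<0.95 .$$
So $N(u^{k+1})\le0.95N(u^k)+C\Gamma_l$. Since $N(u^0)=0$, we obtain $N(u^k)\le C\Gamma_l$ for all $k$, with a new constant.

The three cases now give $\sum w_id_i^2/M_{ii}\le C\Gamma_l$. By (5) and the Cauchy–Schwarz inequality, $\sum w_iM_{ii}v_i^2\le C\Gamma_l$ as well. Keep the terms $i=l$ and use $1\le z_l^5\le\Gamma_l$. □

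## 3 Cycling

We first study limiting data in which $h_1$, $h_8$ and $d_4$ vanish, and perturb them afterwards.

**Example 3.1** *Let $R,m,\tilde m$ be integers with $R$ large, $m\ge R^2$ and $\tilde m\ge m+R^2$. Put $H=\frac R2(\frac32)^m$, $\tilde H=\frac R2(\frac32)^{\tilde m}$, $n=8$ and*
$$h=(0,\ H,\ 1,\ 1/R,\ 1/R,\ 1,\ \tilde H,\ 0),\qquad d=(1/H,\ R,\ 1,\ 0,\ 1,\ R,\ 1/\tilde H).$$

The two halves of the grid act as clocks. In the left half, $H\theta_2$ shrinks by a factor of about $2/3$ per step. Meanwhile $u_2$ grows, until it pushes $u_3$ below zero. This sign change makes $u_4$ large and positive, which restarts the right clock. The right clock later restarts the left one.

Let $\Phi(u)=M(u)^{-1}d$ for these data. The symbols $O$, $o$ and $\sim$ refer to $R\to\infty$, uniformly in $m$, $\tilde m$ and the points considered.

Every $u$ below has $u_2,u_6>0$ and at least one of $I_4,I_5$ on, so $M(u)$ is positive definite. Write $v=\Phi(u)$ and $\omega=H\theta_2$. Let $\varphi$ be the contribution of $I_4$ to row 3 of $M(u)v$. Eliminating $v_1$ with the help of (3), we obtain
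$$\Big(\frac\omega4+\alpha(\theta_3)\Big)v_2+\beta(\theta_3)v_3=R-\frac3{2\omega}+\frac1H,\qquad \beta(\theta_3)v_2+\gamma(\theta_3)v_3=1-\varphi .\tag{7}$$
When $v_2>0$, rows 1 and 3 read
$$v_1=v_2\Big(1-\frac{3-r}{2\theta_2}\Big),\quad v_3=v_2\Big(1-\frac{3-\rho}{2\theta_3}\Big),\qquad r=\frac6{\omega^2v_2},\quad\rho=\frac{6(1-\varphi)}{\theta_3^2v_2}.\tag{8}$$
If $v_1<0$, respectively $v_3<0$, the new values of $\omega$ and $\theta_3$ are therefore
$$\omega'=\frac{2\omega}{3-r},\qquad \theta_3'=\frac{2\theta_3}{3-\rho}.\tag{9}$$
Since $t(3-t)^2\le4$ on $[0,1]$,
$$\begin{aligned}0<r\le1&\ \Rightarrow\ \omega'\le\omega,\ \ \omega'^2v_2\ge6,\\ 0<\rho\le1&\ \Rightarrow\ \theta_3'\le\theta_3,\ \ \theta_3'^2v_2\ge6(1-\varphi).\end{aligned}\tag{10}$$

The right half satisfies the mirror equations, with $v_7,v_6,v_5$, $\tilde\omega=\tilde H\theta_7$, $\theta_6$ and $\tilde\varphi$. The lemmas below apply to it as well. Call the left half *regular* if $\omega\ge R/50$ and $\theta_3\ge1/50$.

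**Lemma 3.2** *Suppose that the left half is regular, and that the right half is regular or one of $I_4,I_5$ is off. Then $v_3=O(1)$, $\varphi=O(1/R)$, $v_1<0$ and*
$$v_2=\frac{4R}\omega\big(1+O(1/R)\big),\qquad \omega'=\frac23\,\omega\Big(1+O\Big(\frac1{R\omega}\Big)\Big).$$
*If also $\theta_3=1$, then $v_3=3-v_2/2+O(1/R)$.*

*Proof.* Since $d_4=0$, eliminating $v_4$ gives $(\varphi,\tilde\varphi)^T=S(v_3,v_5)^T$ with $0\preceq S\preceq I/(3R)$. The matrix $S$ is diagonal if $I_4$ or $I_5$ is off. Divide the first equation in (7) by $\omega$. For a regular half, the system is then an $O(1/R)$ perturbation of a triangular system with bounded inverse and bounded right-hand side. Hence $v_2,v_3=O(1)$ and $\varphi=O(1/R)$. The rest follows from (7)–(9). □

We shall use the following consequence, called a *countdown*. Suppose that $\omega=H$ at some iterate with regular left half, that the next iterate has $u_3>0$, and that the second hypothesis of Lemma 3.2 holds for $m$ steps. The relative errors $O(1/(R\omega))$ sum geometrically. So, by induction, the $j$-th of these steps gives
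$$\omega=\tfrac R2\left(\tfrac32\right)^{m-j}\big(1+O(1/R)\big),\qquad u_2\sim8\left(\tfrac23\right)^{m-j+1},\qquad u_1<0<u_3\qquad(1\le j\le m).\tag{11}$$
For $j\ge2$ we have $u_3=3-u_2/2+O(1/R)$. In particular $u_3\sim1/3$ when $j=m$.

**Lemma 3.3** *Suppose that $u_1,u_3,u_4<0$ and $\omega\le R$, and that $v_2>0$ and $r,\rho\le1$ in the next step. As long as $u_4$ stays negative, the iterates satisfy $u_1,u_3<0<u_2$. After $O(R\log R)$ such steps, both $\omega$ and $\theta_3$ are and remain equal to $\frac6R(1+O(1/R))$.*

*Proof.* Here $\varphi=0$. With $\omega_1=\omega$ and $\omega_2=\theta_3$, eliminating $v_3$ from (7) gives
$$\sum_{l=1}^2\Big(\frac{\omega_lv_2}4+\frac3{2\omega_l}\Big)=T:=R+1+\frac1H .\tag{12}$$
Each summand increases with $\omega_l$ in the range $\omega_l^2v_2\ge6$. By (10), the $\omega_l$ do not increase and stay in this range. Hence the next value of $v_2$ is no smaller, and the hypotheses persist.

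The arithmetic–geometric mean inequality in (12) gives $v_2\le T^2/6$, so $\omega_l\ge6/T$. A step with $\min(r,\rho)<1-1/R$ divides $\omega_1\omega_2$ by at least $1+1/(2R)$. There are only $O(R\log R)$ such steps.

In any other step, $\omega_l=\sqrt{6/v_2}\,(1+O(1/R))$. Then (12) gives $\omega_l=\frac6T(1+O(1/R))$. Monotonicity and the lower bound preserve this estimate. □

Let $J=[1-R^{-1/2},1+R^{-1/2}]$, and let $t>0$ be small. Define $U$ as the set of $u\in\mathbb R^7$ with sign pattern $(-,+,+,-,-,+,-)$ for which
$$\xi(u):=(\omega,\theta_4,\theta_6,\tilde\omega)\in X:=\tfrac R2J\times[t,R^{-4}]\times\tfrac6RJ\times\tfrac6RJ .$$
Let $\tilde U$ be defined in the same way with the two halves interchanged. On $U$, the matrix $M(u)$ is a continuous function of $\xi(u)$ alone. Put $P=m+\tilde m+6$.

**Lemma 3.4** *If $R$ is large and $t$ is sufficiently small, depending on $R,m,\tilde m$, then*
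$$\Phi^{\tilde m+3}(U)\subset\operatorname{int}\tilde U,\qquad \Phi^{m+3}(\tilde U)\subset\operatorname{int}U,\qquad \Phi^{\tilde m}(e)\in\operatorname{int}\tilde U .$$
*Along these orbits, $M$ is nonsingular and $u_i\neq0$ for $i\ne4$. For $u\in U$ we have $\Phi(u)_3<-2/3$, and exactly one of the next $P$ iterates has $u_7>0$.*

*Proof.* Start from $u\in U$. In each step $v$ denotes the new iterate.

*Step 1.* The interval $I_5$ is off. Lemma 3.2 gives $v_2\sim8$ and $v_3\sim-1$. Row 4 gives
$$v_4=-\Big(\frac3{2\theta_4}-1\Big)v_3\ge R^4 .$$
The mirror images of (12) and (8) give $v_6\sim R^2/6$, $v_5\sim-R^3/36$ and $v_7<0$. After this step,
$$\omega\sim R/3,\quad\theta_3\sim8/9,\quad\theta_4\sim\theta_5\sim1,\quad\theta_6\sim\tilde\omega\sim6/R .$$

Whenever $u_4>0$, row 4 reads
$$\big(\alpha(\theta_4)+\alpha(\theta_5)\big)v_4+\beta(\theta_4)v_3+\beta(\theta_5)v_5=0 .\tag{13}$$

*Step 2.* Use the unknowns $v_2$, $v_3$, $V_4=v_4/R$, $V_5=v_5/R$ and $V_6=v_6/R^2$. After scaling the rows, (7), its mirror image and (13) converge to a nonsingular system. Its equations for the $V_i$ are
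$$\tfrac{15}2V_6=\tfrac34,\qquad 18V_6+\tfrac16V_4+\tfrac13V_5=1,\qquad 4V_4+V_5=0 .$$
The remaining two give $v_2=12$ and determine $v_3$, with $\varphi=V_4/6$. Thus
$$v_4\sim\tfrac{24}{35}R,\qquad v_5\sim-\tfrac{96}{35}R,\qquad v_6\sim\tfrac1{10}R^2,\qquad v_3=O(1),\qquad \varphi\sim\tfrac4{35}.$$
On the right, the quantity $r$ of (8) tends to $5/3$, so $v_7<0$. After this step,
$$\theta_4\sim1,\quad\theta_5\sim1/5,\quad\theta_6\sim1,\quad\tilde\omega\sim9/R .$$
By (10), $\theta_3$ stays bounded away from zero.

*Step 3.* Now put $V_i=v_i/R$ for $i=4,5,6$. The limiting system is again nonsingular, with
$$\tfrac13V_6+\tfrac16V_5=\tfrac56,\qquad \tfrac16V_6+\tfrac13V_5=0,\qquad \tfrac{62}{125}V_4+\tfrac{13}{750}V_5=0 .$$
Hence
$$v_4\sim\tfrac{65}{1116}R,\qquad v_5\sim-\tfrac53R,\qquad v_6\sim\tfrac{10}3R,\qquad v_3=O(1),\qquad 0<\varphi<\tfrac1{100}.$$
On the right, $r\sim R/45>3$, so $v_7>0$ by (8). After this step,
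$$\theta_4\sim1,\quad\theta_5\sim13/385,\quad\theta_6\sim2/3,\quad\tilde\omega=\tilde H .$$
The right half is now regular, and its clock has been restarted.

*The left half in Steps 2–8.* We claim that Step $j$ has
$$v_2\sim8(3/2)^{j-1},\qquad \theta_3^2v_2>7,\qquad -o(1)\le\varphi\le\tfrac4{35}+o(1),\qquad v_1,v_3<0 .\tag{14}$$
The estimates for $v_2$ and $\varphi$ come from the systems above for $j=2,3$, with $\omega'\sim\frac23\omega$ by (9). For $j\ge4$ they come from Lemma 3.2. For $j=2$ we have $\theta_3^2v_2\sim256/27>7$.

If $\theta_3^2v_2>7$, then $\rho<1$, so $v_3<0$. By (10), also $\theta_3'^2v_2>5.3$. This keeps the left half regular. The next $v_2$ is larger by a factor tending to $3/2$, so the inequality $\theta_3^2v_2>7$ persists. The right half stays regular by Lemma 3.2 and the positivity of $v_5$ found next.

Since $|v_3|=v_2(1/\theta_3'-1)$ and $\sqrt{5.3/v_2}<\theta_3'\le8/9+o(1)$, we also have
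$$1\le|v_3|\le400\qquad\text{in Steps 2–7}.$$

*Step 4.* By Lemma 3.2, $v_6=o(1)$ and $v_5\sim3/\theta_6^3\sim81/8$. The countdown (11) of the right half begins here.

In (13) we have $\beta(\theta_4)\sim1/6$ and $\beta(\theta_5)v_5<1/100$. Hence $0<v_4\le(\frac12+o(1))|v_3|$. After this step, $I_5$ and $I_6$ are full and $\theta_4\le\frac13+o(1)$.

*Steps 5–7.* Here $v_5\sim3$. As long as $u_4\ge0$, row 4 is
$$\big(\alpha(\theta_4)+\tfrac13\big)v_4=\beta(\theta_4)|v_3|-\tfrac16v_5 .$$
It follows that $v_4\ge-v_5/2$ and $\theta_4'\le3\beta(\theta_4)\le\frac32\theta_4^2$. If $u_4$ is still nonnegative after Step 6, then $\theta_4\le\frac1{24}+o(1)$. In Step 7 we then have
$$\beta(\theta_4)|v_3|\le\tfrac{400}{1152}+o(1)<\tfrac16v_5,$$
and so $v_4<0$. Thus $u_4$ first becomes negative in one of Steps 5–7. At that moment $I_4$ is off and $2/3\le\theta_5<1$.

*The remaining steps.* While $I_4$ is off and $u_4<0<u_5$, row 4 gives $v_4=-(3/(2\theta_5)-1)v_5$. If $v_5>0$, then $v_4<0$ and $\theta_5'=\frac23\theta_5$.

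By (14), Lemma 3.3 applies to the left half and keeps $u_3<0$. The countdown keeps $u_5>0$ up to Step $\tilde m+3$. So $I_4$ remains off throughout. After Step $\tilde m+3$,
$$\tilde\omega=\tfrac R2\big(1+O(1/R)\big),\qquad \omega,\ \theta_3=\tfrac6R\big(1+O(1/R)\big),\qquad (\tfrac23)^{\tilde m-1}\le\theta_5\le(\tfrac23)^{\tilde m-4}.$$
For $t<(2/3)^{\tilde m}$, this point lies in $\operatorname{int}\tilde U$. The argument used only $m,\tilde m\ge R^2$, so the second inclusion follows by symmetry.

*The standard start.* From $e$, both halves count down for $m$ steps. Since $v_3,v_5>0$, row 4 gives $v_4<0$ in each of them. At $\Phi^m(e)$ we have $u_3\sim1/3$ and $u_5\sim3$, so $\theta_4<\theta_5$. The next step gives $v_2\sim8$, $v_3\sim-1$ and $v_5\sim3$. Since $\beta$ is increasing,
$$v_4=-\frac{\beta(\theta_4)v_3+\beta(\theta_5)v_5}{\gamma(\theta_4)+\gamma(\theta_5)}<0 .$$
Now $I_4$ is off and $\theta_3\sim8/9$. The following step has $v_2\sim12$, so Lemma 3.3 applies. The argument for the remaining steps, run for $\tilde m-m-1\ge R^2-1$ steps, gives $\Phi^{\tilde m}(e)\in\operatorname{int}\tilde U$ once $t$ is small enough.

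The other assertions can be read off from the signs found above. □

Fix $R,m,\tilde m,t$ as in Lemma 3.4. The next lemma shows that this behaviour survives perturbations, even ones that change from step to step.

**Lemma 3.5** *There are $C_0>0$ and $0<\eta<1/(2C_0)$ with the following property. Let $M,d$ be those of Example 3.1, let $u^0=e$ or $u^0\in U$, and let*
$$(M(u^k)+\Delta^k)\,u^{k+1}=d+\delta^k,\qquad \|\Delta^k\|,\ \|\delta^k\|\le\eta .$$
*Then $\|M(u^k)^{-1}\|\le C_0$ and $u_i^k\ne0$ for all $k$ and all $i\ne4$. The sequence enters $U$. Whenever $u^k\in U$, we have $u^{k+P}\in U$ and $u_3^{k+1}<-1/2$, and exactly one of $u_7^{k+1},\dots,u_7^{k+P}$ is positive.*

*Proof.* The set $\Omega$ on which $M(u)$ is nonsingular and $u_i\ne0$ for $i\ne4$ is open, and $\Phi$ is continuous on it. The set $\Phi(U)$ is compact, being a continuous image of $X$.

By Lemma 3.4, the sets $\Phi^j(U)$, $1\le j\le P$, together with the points $\Phi^j(e)$, $0\le j\le m+\tilde m+3$, form a compact subset of $\Omega$. Let $\mathcal N\subset\Omega$ be a compact neighbourhood of it. On $\mathcal N\cup U$, the inverse $M^{-1}$ is bounded. There a perturbed step differs from $\Phi$ by at most a constant times $\eta$.

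By uniform continuity, for small $\eta$ the perturbed iterates follow the exact ones as closely as we wish for $P$ steps from any point of $U$, and for $m+\tilde m+3$ steps from $e$. The exact orbits end in a compact subset of $\operatorname{int}U$. The perturbed ones therefore end in $U$, and the argument repeats. □

**Theorem 3.6** *For every sufficiently large integer $P$ there is a nonempty open set of strictly convex data with $n=8$ such that*

*(i) the Newton method (2) from the standard start is well defined and bounded, but does not converge;*

*(ii) the Newton method (2) has a periodic orbit of minimal period $P$.*

*Proof.* Fix a large $R$. For $P\ge3R^2+6$, take $m=R^2$ and $\tilde m=P-m-6$. Consider all data with positive $h_i,d_i$ sufficiently close to those of Example 3.1. Their Newton matrix differs from that of the example by at most $\eta/2$, uniformly in $u$. Their right-hand side differs by at most $\eta/2$ as well.

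By Lemma 3.5, there are infinitely many $k$ with $u_3^k>0$ and $u_3^{k+1}<-1/2$. Together with Theorem 2.1, this proves (i).

Let $\Psi$ be the Newton map of the perturbed data. On $U$ the intervals $I_1$ and $I_8$ are off, so $\Psi(u)$ depends only on $\xi(u)$. By Lemma 3.5, $\xi(u)\mapsto\xi(\Psi^P(u))$ is a continuous map of the box $X$ into itself. Brouwer's theorem gives $u\in U$ such that $\bar u=\Psi^P(u)$ satisfies $\xi(\bar u)=\xi(u)$. Then $\Psi(\bar u)=\Psi(u)$, and hence $\Psi^P(\bar u)=\bar u$. The period is minimal because $u_7>0$ occurs exactly once in $P$ steps. □

**Remarks** (i) The failure is not caused by singular matrices. By Theorem 2.1 and (4), the matrices $M(u^k)$ are uniformly positive definite.

(ii) The failure is visible in the interpolants. The interpolant produced by step $k+1$ has second derivative $u^{k+1}$ on $\{u^k>0\}$. If $u^k\in U$, then $I_3$ is full, so this second derivative is below $-1/2$ near $x_3$. Nonconvex interpolants therefore recur forever.

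## 4 Random data

We now embed the example in a longer data set. Let $1\le l\le n-9$. Setting $h_{l+1}=h_{l+8}=0$ splits the system into three parts, with unknowns
$$(u_1,\dots,u_l),\qquad(u_{l+1},\dots,u_{l+7}),\qquad(u_{l+8},\dots,u_{n-1}).$$
Let $\Gamma^-$ be the number $\Gamma_l$ computed for the first part alone. Let $\Gamma^+$ be the number $\Gamma_{l+8}$ computed for the third part alone. Neither depends on $h_{l+1}$, $h_{l+8}$ or the data of the middle part.

**Lemma 4.1** *There is a nonempty bounded open set $\mathcal O\subset(0,\infty)^{13}$ with the following property. For every $\Lambda\ge1$ there is $\varepsilon>0$, independent of $n$ and $l$, such that (2) from the standard start fails to converge for all strictly convex data with*
$$(h_{l+2},\dots,h_{l+7},d_{l+1},\dots,d_{l+7})\in\mathcal O,\qquad \Gamma^\pm\le\Lambda,\qquad h_{l+1},h_{l+8}\le\varepsilon .\tag{15}$$

*Proof.* Choose $\mathcal O$ so that the matrix and right-hand side of the middle part are within $\eta/2$ of those of Example 3.1, uniformly in $u$. Write $M(u^k)=A_k+E_k$, where $E_k$ is the contribution of $I_{l+1}$ and $I_{l+8}$. Then $A_k$ is block diagonal and $\|E_k\|\le\varepsilon$. The nonzero entries of $E_k$ have indices in $L=\{l,l+1,l+7,l+8\}$. We have
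$$A_ku^{k+1}=d-E_ku^{k+1}.\tag{16}$$

We prove by induction that
$$\|E_ku^{k+1}\|\le\min\{\eta/2,\ 1/(100\Lambda)\}.\tag{17}$$
Assume (17) for all earlier indices. Since $d_l,d_{l+8}\ge1/\Lambda$, the two outer parts of $u^0,\dots,u^k$ satisfy the hypothesis of Theorem 2.1. The middle part satisfies that of Lemma 3.5.

Apply these results with one further, unperturbed, step, and use (4). They bound the $L\times L$ submatrix of $A_k^{-1}$ and the subvector $(A_k^{-1}d)_L$ by a constant $C_\Lambda$, independent of $k,n,l$ and $\varepsilon$. By (16),
$$\|u_L^{k+1}\|\le C_\Lambda+\varepsilon C_\Lambda\|u_L^{k+1}\|.$$
For small $\varepsilon$ this gives $\|u^{k+1}_L\|\le2C_\Lambda$, and then (17).

Lemma 3.5 therefore applies to the middle part for all $k$. So $u^k_{l+3}$ passes infinitely often from a positive value to a value below $-1/2$. □

**Theorem 4.2** *Let $(h_i)_{i\ge1}$ and $(d_i)_{i\ge1}$ be independent sequences, each consisting of i.i.d. positive random variables. Suppose that $\mathbb E|\log h_1|$ and $\mathbb E|\log d_1|$ are finite, and that the supports of both laws contain an interval $(0,c)$. Then almost surely there is $n_0$ such that, for every $n\ge n_0$, the Newton method (2) from the standard start does not converge for the data $h_1,\dots,h_n$, $d_1,\dots,d_{n-1}$.*

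*Proof.* Multiplying all $h_i$, or all $d_i$, by a positive constant only rescales the iterates $u^k$, $k\ge1$. We may thus assume $\mathcal O\subset(0,c)^{13}$.

Extend both sequences to two-sided i.i.d. sequences. Define $\Gamma^\pm$ at position $l$ by the corresponding infinite sums, which dominate the finite ones. By the Borel–Cantelli lemma, $\log z_j=o(|j|)$ almost surely, so these sums are finite. Choose $\Lambda$ such that each is at most $\Lambda$ with positive probability. Take $\varepsilon$ from Lemma 4.1.

The conditions in (15) involve disjoint groups of variables, and each has positive probability. So (15) has positive probability. By the ergodic theorem, it almost surely holds for some $l\ge1$. Take $n_0=l+9$. □

**Corollary 4.3** *Let $x_0=0$ and $x_n=1$. Let $x_1<\dots<x_{n-1}$ and $\tau_1<\dots<\tau_n$ be the order statistics of two independent uniform samples from $[0,1]$. The probability that (2) converges from the standard start tends to zero as $n\to\infty$.*

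*Proof.* The spacings of a uniform sample are distributed as i.i.d. exponential variables divided by a common random factor. Such factors do not affect convergence, so Theorem 4.2 applies. □

## 5 Convex smoothing and $C^1$ interpolation

Convex smoothing minimizes
$$\|s''\|_2^2+\mu^{-1}\sum_i(s(x_i)-y_i)^2$$
over convex $s\in W^{2,2}$, where $\mu>0$. Let $K$ be the matrix that maps $y$ to $d$. The dual equation is $F(u)+\mu KK^Tu=d$ (see [6,8]). Its Newton method is
$$\big(M(u^k)+\mu KK^T\big)u^{k+1}=d .\tag{18}$$

**Theorem 5.1** *For the data constructed in Theorem 3.6 and all sufficiently small $\mu>0$, the method (18) does not converge from the standard start, and it has a periodic orbit of minimal period $P$.*

*Proof.* If $\mu\|KK^T\|\le\eta/2$, Lemma 3.5 and the proof of Theorem 3.6 apply unchanged. □

For the $C^1$ problem of [3,12], a cycle can be given in integers. Write $u$ for the negative of the dual variable of [12]. The Newton step is then $V(u^k)u^{k+1}=12d$.

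An interval of length $h$ with end values $p\ge q$ contributes to $V$ the block
$$h\begin{pmatrix}2&1\\1&2\end{pmatrix}\ \text{ if }q>0,\qquad h\begin{pmatrix}2&1\\1&1/2\end{pmatrix}\ \text{ if }q<0<2p+q,\qquad 0\ \text{ if }2p+q<0 .$$
A boundary interval contributes $2h$ if its interior end value is positive, and $0$ if it is negative.

Theorem 3.3 of [12] gives finite termination from points close to a solution at which $2p+q>0$ on every interval. Closeness cannot be dropped, even in favour of the natural spline on an equidistant grid.

**Proposition 5.2** *Let $n=6$, $h_i=1$ and $12d=(238,38,234,108,8)$. The dual $C^1$ problem has a solution with $2p+q>0$ on every interval. From $u^0=e$, all Newton matrices are positive definite, and the iterates enter a cycle of period two.*

*Proof.* At each point in the table, $V$ is tridiagonal with off-diagonal entries $1$ and the stated diagonal.

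| point | value | diagonal of $V$ |
|---|---|---|
| $u^0$ | $(1,1,1,1,1)$ | $(4,4,4,4,4)$ |
| $u^1$ | $(65,-22,61,12,-1)$ | $(4,1,4,4,\frac12)$ |
| $u^2$ | $(100,-162,100,-4,24)$ | $(4,1,4,1,4)$ |
| $u^3$ | $(97,-150,91,20,-3)$ | $(4,1,4,4,\frac12)$ |
| $u^*$ | $\frac19(893,-1430,879,20,13)$ | $(4,1,4,4,4)$ |

Substitution verifies $V(u^k)u^{k+1}=12d$ for $k=0,1,2$, as well as $V(u^*)u^*=12d$ and the condition on $u^*$. The pivots in Gaussian elimination are all positive. Since $V(u^3)=V(u^1)$, we have $u^4=u^2$. □

## 6 Conclusions

The Newton method for convex best interpolation is not globally convergent, even for strictly convex data and the natural spline as first iterate. The obstruction involves only seven consecutive unknowns and is stable under perturbation. Theorem 2.1 limits the influence of the remaining data, so the obstruction almost surely appears in long random data of the kind in Theorem 4.2. The globally convergent methods of [5–7,13] thus correct a real defect of (2).

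Our construction for (2) needs very large mesh ratios, whereas the $C^1$ method already cycles on an equidistant grid. We do not know whether (2) converges globally on equidistant grids, nor the smallest $n$ for which it can cycle.
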